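\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\newcommand{\Ob}{\mathbf O}
\newcommand{\Fb}{\mathbf F}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\viol}{\mathsf{viol}^{\mathrm{sub}}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\cen}{\mathsf{cen}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\Stwo}{\Sigma_2^{\mathrm p}}

\title{A MaxSAT Dichotomy for Finite Codes of Norms under Incomplete Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An agent that is unsure which norms apply can choose a decision that minimizes their weighted
violation in the worst case. Engesser and Ciabattoni reduce this task to MaxSAT when the agent's
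beliefs settle every violation. We classify the task without that assumption, for every finite
\emph{code}: a set of weighted norm schemata, believed by the agent and applied to logically
independent situations of a fixed finite type. Situations may involve unknown facts and nested
beliefs, weights are in binary, and decisions are subject to a Boolean constraint. A decidable
criterion divides the codes into two classes. In the first, a linear relaxation overestimates the
worst case of all decisions by exactly the same amount. Decisions can then be compared in polynomial
time, even where evaluating one is NP-hard, and optimization reduces to weighted partial MaxSAT. In
the second, comparison is $\PNP$-complete and optimization is $\Stwo$-complete, so no polynomial-time
reduction to MaxSAT exists unless the polynomial hierarchy collapses.
\end{abstract}

\section{Introduction}

Regulations usually speak about the world, and the agents subject to them see only part of it. A
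vehicle may be forbidden to enter a lane occupied by a cyclist without knowing which lanes are
occupied. If it cannot be sure of complying with all norms, it can still look for a decision whose
worst outcome is least bad. The norms cannot be assessed one by one for this purpose, since the
circumstances in which one is violated may exclude those in which another is.

Engesser and Ciabattoni~\cite{EC} formalize this task as the Doxastic Norm Compliance Optimization
Problem (DNCOP). They reduce it to weighted partial MaxSAT for \emph{local} problems, in which all
models compatible with the agent's beliefs agree on the violations, and they name optimization
beyond locality as an immediate objective. For the designer of a normative system, the question is
which forms of norms may refer to unknown circumstances without putting the problem out of reach of
MaxSAT.

Work on constraint satisfaction answers neighboring questions. Thapper and \v{Z}ivn\'y~\cite{TZ},
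building on~\cite{HKP,KTZ}, show that optimizing a sum of cost functions from a fixed finite-valued
language is either solved by a basic linear program or NP-hard. This classifies the evaluation of a
single decision. It does not classify the choice among decisions, which may be possible without
evaluating any of them. Classifications of quantified constraints~\cite{BBCRSV,ZM} concern
constraints that must all hold. Weighted constraints with minimizing and maximizing players have
been studied algorithmically~\cite{LMY}, and there are general $\Stwo$-completeness theorems for
min-max versions of many NP-hard problems~\cite{GW,GOW}. To our knowledge, there is no published
classification of finite-valued languages for one round of minimization followed by one of
maximization.

We give such a classification, for languages with constants and Boolean constraints on the
minimizer, and apply it to norms. A \emph{code} is a finite set of weighted norm schemata. An instance
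applies these schemata, with weights in binary, to decision atoms and to logically independent
situations of a fixed finite type. The agent believes the resulting norms but may be uncertain about
each situation, including what other agents believe about it. We isolate a decidable property of
codes, \emph{entanglement}, and prove the following (Theorem~\ref{thm:main}). If a code is not
entangled, each of its instances can be transformed in polynomial time into a local DNCOP that ranks
the decisions in the same way. If it is entangled, optimization is $\Stwo$-complete.

The main step concerns the first case. The worst case may be NP-hard to compute there, and its
linear relaxation need not be exact. We show that \emph{the error of the relaxation does not depend on
the decision} (Theorem~\ref{thm:gap}). Hence one method serves all codes that MaxSAT can handle,
provided the polynomial hierarchy does not collapse.

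Our use of cores, of two-element sets of optimal values, and of the connectivity of these sets
follows~\cite{HKP,TZ}. We also use the known description of the relaxation by graph
covers~\cite{VK,RT}. That an inexact relaxation can be right about part of a solution is familiar from
roof duality~\cite{HHS}. Our new argument shows that passing to a cover does not change the part of a
worst case on which decisions act. It also reproves the algorithmic half of the theorem of~\cite{TZ}
for cores with constants.

\section{Preliminaries: Doxastic Norm Compliance}

We recall the notions of~\cite{EC} that we need. The formulas $\phi$ and \emph{objective atoms}
$\omega$ of the logic LDLB are given by
\[
\phi ::= \omega \mid B_i\phi \mid \neg\phi \mid \phi\land\phi, \qquad
\omega ::= c \mid O\omega \mid F\omega \mid \Ob(\omega|\phi) \mid \Fb(\omega|\phi),
\]
where $c$ is a propositional atom and $i$ is one of finitely many agents. The obligations and
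prohibitions $O\omega,F\omega$ are \emph{implicit norms}, and $\Ob(\omega|\phi),\Fb(\omega|\phi)$ are
\emph{explicit norms}. We call $\omega$ their \emph{content} and $\phi$ the \emph{condition}. A
\emph{model} is a Kripke model with serial, transitive and euclidean relations $R_i$ that treats
objective atoms as propositional variables. It must satisfy \emph{detachment},
$\Ob(\omega|\phi)\land\phi\to O\omega$ and $\Fb(\omega|\phi)\land\phi\to F\omega$, at every world.

A \emph{state vocabulary} is a finite set $\Sigma$ of formulas $X_1\cdots X_n\omega$ with $n\ge0$,
where each $X_k$ has the form $B_i$ or $B_i\neg$ and adjacent operators belong to different agents.
It contains $\alpha$ whenever it contains $B_i\alpha$ or $B_i\neg\alpha$. The contents of its norms
lie in $\Sigma$, and their conditions lie in the set $\Bool(\Sigma)$ of Boolean combinations over
$\Sigma$. For the acting agent $a$, the members of $\Sigma$ beginning with $B_a$ form $\Sigma^a$.

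A \emph{DNCOP} $\Delta$ consists of a state vocabulary $\Sigma$, a set $\D$ of objective
\emph{decision atoms}, a constraint $\chi\in\Bool(\D)$, a set $N\subseteq\Sigma$ of norms with positive
integer weights, and a partition of $\Sigma$ into atoms $\mathcal T$ fixed true, atoms $\mathcal F$
fixed false, and $\overline\D=\{r,B_ar,B_a\neg r\mid r\in\D\}$. A \emph{decision} is a set
$d\subseteq\D$ satisfying $\chi$. For $r\in d$ it makes $r$ and $B_ar$ true and $B_a\neg r$ false, and
for $r\in\D\setminus d$ it does the opposite.

Let $(\M,w)$ be a pointed model that agrees with $d$ on $\overline\D$. It is \emph{objectively
compatible} with $d$ if it agrees with $\mathcal T$ and $\mathcal F$. It is \emph{subjectively
compatible} if $wR_aw$ and it agrees with $\mathcal T$ and $\mathcal F$ on $\Sigma^a$. The DNCOP is
\emph{decision-sound} if it has a decision and every decision has an objectively compatible model. A
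norm is \emph{violated} if it is true, its condition (if any) holds, and its content is false (for an
obligation) or true (for a prohibition). The number $\viol(\Delta,d)$ is the largest total weight of
violated norms of $N$ in a subjectively compatible model. A decision minimizing it is
\emph{subjectively optimal}.

Call $\alpha$ \emph{settled} if $\alpha\in\D$ or exactly one of $B_a\alpha,B_a\neg\alpha$ is in
$\mathcal T$. A DNCOP is \emph{local} if the norms in $N$ and their contents are settled and their
conditions lie in $\Bool(\Sigma^a)$.

\begin{theorem}[\cite{EC}]\label{thm:EC}
From a decision-sound local DNCOP one can compute in polynomial time a weighted partial MaxSAT
instance whose optimal assignments, restricted to $\D$, are exactly the subjectively optimal
decisions.
\end{theorem}

\section{Codes of Norms}

We now separate the general rules of a normative system, which are fixed, from the cases to which
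they are applied, which form the input.

\subsection{Situations and Articles}

\begin{definition}
A \emph{profile} is a state vocabulary $\Sigma_0$ such that, for the set
$E=\Sigma_0\setminus\Sigma_0^a$ of \emph{external atoms},
\begin{enumerate}[label=(\roman*)]
\item $B_a\alpha,B_a\neg\alpha\in\Sigma_0$ for every $\alpha\in E$, and
\item the conditions of the norms in $\Sigma_0$ lie in $\Bool(E)$.
\end{enumerate}
A \emph{situation} is a copy of $\Sigma_0$ with fresh propositional atoms. A \emph{state} is a
valuation of $E$, and a \emph{description} a valuation of $\Sigma_0$, that holds in some pointed
model. The \emph{range} of a description $\theta$ is the set of states that hold in pointed models
$(\M,w)$ with $wR_aw$ that agree with $\theta$ on $\Sigma_0^a$.
\end{definition}

A situation can thus contain facts, nested beliefs, norms of its own, and beliefs about these norms.
Its range consists of the states that the beliefs of $a$ leave open.

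\begin{definition}
An \emph{article} has finitely many decision atoms and situations as parameters, and consists of
finitely many explicit norms with positive integer weights. Their conditions are Boolean combinations
of the decision atoms and of external atoms of the situations. Each content is a decision atom, or a
propositional atom of a situation that is not the content of a norm of that situation. A \emph{code}
is a profile together with finitely many articles.
\end{definition}

The \emph{cost} of an article is the total weight of those of its norms that are violated, assuming
all of them are true. It is a function of the values of the decision atoms and the states of the
situations.

\begin{definition}\label{def:over}
A \emph{DNCOP over a code $\K$} is specified by propositional decision atoms $\D$, a satisfiable
constraint $\chi$, finitely many situations with a description for each, and a list of
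\emph{applications}. An application substitutes decision atoms and situations, not necessarily
distinct, for the parameters of an article, and multiplies its weights by a positive integer given
in binary.

The resulting norms form $N$, and the weights of equal norms are added. The set $\mathcal T$ consists
of $n$ and $B_an$ for $n\in N$, and of the atoms that the descriptions make true. The set
$\mathcal F$ consists of the other atoms of the situations.
\end{definition}

\begin{example}\label{ex:lanes}
We extend the vehicle scenario of~\cite{EC} to many lanes. The profile is $\{c,B_ac,B_a\neg c\}$,
where $c$ says that a lane has a cyclist in it. Let $r$ be a maneuver and let $c,c'$ belong to two
lanes. The code $\K_1$ has the two articles $\Fb(r|c\land c')$ and $\Ob(r|\neg c\land\neg c')$. The
code $\K_2$ has the single article $\Fb(r|c\land\neg c')$ (``do not enter a lane with a cyclist when
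the other lane is free''). Their instances need not be local. We will see that $\K_1$ reduces to
MaxSAT, while $\K_2$ is $\Stwo$-complete.
\end{example}

\begin{lemma}\label{lem:models}
Every range is non-empty, and every single state forms a range. Every DNCOP $\Delta$ over a code is
decision-sound, and $\viol(\Delta,d)$ is the largest total cost of its applications under $d$, over
all choices of a state from the range of each situation.
\end{lemma}

\begin{proof}
Suppose $\theta$ holds at $(\M,w)$. Any $a$-successor $w'$ of $w$ satisfies $w'R_aw'$ and has the same
$a$-successors as $w$. So its state lies in the range of $\theta$.

Suppose a state $b$ holds at $(\M,w)$. Make all explicit norms outside $\Sigma_0$ false everywhere.
Add a world $w'$ with the valuation of $w$, with the $i$-successors of $w$ for $i\ne a$, and with
itself as its only $a$-successor. The state at $w'$ is $b$. The frame conditions are preserved, and
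detachment holds at $w'$ by condition (ii) on profiles. The description at $w'$ has range $\{b\}$.

In a subjectively compatible model, reflexivity makes every $n\in N$ true, and each situation has a
state in its range. Hence $\viol(\Delta,d)$ is at most the stated maximum.

Conversely, choose a pointed model for each situation and form the product of their frames, with
relations defined componentwise. At each world, evaluate the objective atoms of a situation in its
own component. Make the members of $d$, the members of $N$, and all implicit norms outside $\Sigma$
true, and all remaining objective atoms false. By seriality, every atom of a situation has the same
value as in its component. Detachment for the norms of a situation is therefore inherited. It holds
for $N$ because the corresponding implicit norms lie outside $\Sigma$. If the chosen models realize
the descriptions, the product is objectively compatible with $d$. If they witness given states of the
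ranges, it is subjectively compatible and has these states.\qed
\end{proof}

\subsection{From Models to Sums}\label{sec:sums}

A \emph{language} $\Gamma$ on a finite non-empty set $A$ is a finite set of functions
$\{0,1\}^k\times A^\ell\to\mathbb Z$ of various arities. A \emph{term} is a non-negative rational
multiple of such a function, with Boolean \emph{switches} or constants in the first $k$ places and
$A$-valued \emph{variables} or constants in the others. Repetitions are allowed. A \emph{sum} is an
expression $H(x,y)=\sum_jf_j$ whose summands are terms, with switches $x$ and variables
$y=(y_v)_{v\in V}$. We write $V_j$ for the set of variables of $f_j$, and $H(x)$ for the switch-free
sum obtained by fixing $x$. Thus $\max H(x)$ is a maximum over $A^V$.

The language $\Gamma_\K$ of a code is defined as follows. Let $A$ be the product of all ranges. For
each article and each choice of ranges for its situation parameters, include the cost of the article,
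reading from each argument in $A$ the component for the chosen range.

By Lemma~\ref{lem:models}, a DNCOP $\Delta$ over $\K$ gives a sum $H_\Delta$, with one switch per
decision atom and one variable per situation, such that
\begin{equation}\label{eq:sum}
\viol(\Delta,d)=\max H_\Delta(d).
\end{equation}
Conversely, a sum $H$ with integer weights and a satisfiable constraint on its switches gives, in
polynomial time, a DNCOP over $\K$ with violation counts $\max H(x)$. Use one situation for each pair
of a variable and a range. Represent constants by situations with singleton ranges and by two
additional decision atoms that $\chi$ fixes to true and false.

\begin{definition}
For a switch-free sum $H=\sum_jf_j$, let $\LP(H)$ be the maximum of $\sum_j\mathbb E_{\mu_j}[f_j]$
over probability distributions $\mu_j$ on $A^{V_j}$ and $\mu_v$ on $A$ such that $\mu_j$ has marginal
$\mu_v$ at each $v\in V_j$. Put $\LP(\Delta,d)=\LP(H_\Delta(d))$.
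\end{definition}

This is the basic linear programming relaxation~\cite{KTZ}. It satisfies $\LP(H)\ge\max H$ and, for a
fixed language, is computable in polynomial time.

\section{Entangled Codes}

We develop the criterion that separates the two kinds of codes. It asks whether decisions can
influence a pair of values on which the worst case can encode a maximum cut.

\subsection{Cores and Edges}

A language is a \emph{core} if every $b\in A$ is the unique maximizer of a switch-free sum $u_b$ in one
variable. Suppose this fails for $b$. Then every switch-free sum has a maximizer avoiding $b$. Indeed,
if $b$ occurs in a maximizer, fixing all other variables shows that this occurrence can be replaced
without loss. We may therefore add to $\Gamma$ the functions obtained by fixing arguments in $A$, and
then restrict all functions to $A\setminus\{b\}$. The new sums are exactly the restrictions of the old
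ones, and the numbers $\max H(x)$ do not change. Repeating this step, with values deleted in some
fixed order, gives \emph{the core of} $\Gamma$.

For the rest of this section, let $\Gamma$ be a core. A \emph{gadget} is a function obtained from a
sum by maximizing over some of its variables, called \emph{hidden}, and adding a rational constant.
Gadgets are closed under addition, non-negative rational scaling, fixing arguments, and maximization
over variables.

A \emph{face} is the set of maximizers in $A^V$ of a switch-free gadget. By adding a large multiple of
that gadget we can confine variables to the face. In particular, the maximizers of a switch-free gadget
within a face form a face, and maximizing a gadget over a face gives a gadget. A \emph{move} is a face
with two elements.

\begin{lemma}\label{lem:connected}
Any two elements of a face $X$ are joined by a path of moves contained in $X$.
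\end{lemma}

\begin{proof}
Split $X$ into non-empty parts $Y$ and $Z$. It suffices to find a move in $X$ that meets both. Let
$X'\subseteq X$ be a minimal face meeting both, and take any $y\in X'\cap Y$ and $z\in X'\cap Z$. The
gadget $u_y(w)=\sum_vu_{y_v}(w_v)$ has $y$ as its only maximizer, and likewise for $u_z$. By
continuity and piecewise linearity, there is a rational $t\in(0,1)$ for which $(1-t)u_y+tu_z$ has the
same maximum on $X'\cap Y$ as on $X'\cap Z$. By minimality of $X'$, this gadget is constant on $X'$.
So $y$ is the only minimizer of $u_z$ on $X'$, and $z$ is the only minimizer of $u_y$ on $X'$. Since
$y$ and $z$ were arbitrary, $X'=\{y,z\}$.\qed
\end{proof}

An \emph{edge} is a pair $e=(p,q)$ such that $\{p,q\}$ is a move in $A$. Its reverse is
$\bar e=(q,p)$. Since $A$ is a face, the edges connect $A$. We write $\partial_eu=u(p)-u(q)$.
Multiples of $u_p$ and $u_q$ provide unary gadgets $u$ with any prescribed rational value of
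$\partial_eu$.

\begin{definition}
For edges $e=(p,q)$ and $e'=(p',q')$, write $e\sim e'$ if some switch-free binary gadget $g$ satisfies
\[
g(p,p')+g(q,q')>g(p,q')+g(q,p').
\]
An edge $e$ is \emph{frustrated} if $e\sim\bar e$.
\end{definition}

The relation $\sim$ is symmetric, and $e\sim e'$ implies $\bar e\sim\bar e'$. The existence of a
frustrated edge is a form of the NP-hardness condition of~\cite{HKP,TZ}.

\begin{lemma}\label{lem:sim}
The relation $\sim$ is transitive. If $\{y,z\}$ is a move, then $(y_v,z_v)$ is an edge whenever
$y_v\ne z_v$, and the edges at any two distinct such coordinates are related by $\sim$.
\end{lemma}

\begin{proof}
Let $g$ witness $(p,q)\sim(p',q')$ and let $g'$ witness $(p',q')\sim(p'',q'')$. Put
$\alpha=g(\cdot,p')-g(\cdot,q')$ and $\beta=g'(p',\cdot)-g'(q',\cdot)$. Then
$\varepsilon=\min\{\alpha(p)-\alpha(q),\,\beta(p'')-\beta(q'')\}$ is positive. Choose a unary gadget
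$u$ with $u(p')-u(q')=\kappa:=\varepsilon-\alpha(p)-\beta(p'')$. The gadget
\[
g''(y,w)=\max_{z\in\{p',q'\}}\bigl(g(y,z)+g'(z,w)+u(z)\bigr)
\]
equals $g(y,q')+g'(q',w)+u(q')+\max\{0,\alpha(y)+\beta(w)+\kappa\}$. On $\{p,q\}\times\{p'',q''\}$,
the last summand is $\varepsilon$ at $(p,p'')$ and zero elsewhere. So $g''$ witnesses
$(p,q)\sim(p'',q'')$.

For the second claim, take a gadget whose maximizers are $y$ and $z$. Maximizing over all variables
but one gives a gadget defining the edge. Maximizing over all but two gives a witness for $\sim$.\qed
\end{proof}

\subsection{The Influence of Decisions}

\begin{definition}\label{def:entangled}
Let $\Psi\subseteq\Q^A$ be the vector space spanned by the constants and the differences
$G(x,\cdot)-G(x',\cdot)$, where $G$ is a gadget with one variable and $x,x'$ are values of its
switches. Write $p\approx q$ if $\psi(p)=\psi(q)$ for all $\psi\in\Psi$, and extend $\approx$ to
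assignments coordinatewise. An edge $(p,q)$ is \emph{sensitive} if $p\not\approx q$.

A language is \emph{entangled} if its core has an edge that is both sensitive and frustrated. A code
$\K$ is entangled if $\Gamma_\K$ is.
\end{definition}

\begin{example}\label{ex:boolean}
For the profile of Example~\ref{ex:lanes}, we can identify $A$ with $\{0,1\}$. A code is then entangled
exactly when the following three conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Its costs are neither all non-decreasing nor all non-increasing in the facts.
\item Some cost, with its decision atoms fixed, is not supermodular.
\item Some cost is not a function of the decision atoms plus a function of the facts.
\end{enumerate}
Condition (i) says that the language is a core. Given (i), conditions (ii) and (iii) say that $(1,0)$
is frustrated and sensitive, respectively. Indeed, supermodularity and additive separability are
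inherited by gadgets, and a failure of either is visible after fixing all but two, respectively one,
of the facts. The code $\K_1$ fails (ii), and $\K_2$ satisfies all three conditions.
\end{example}

\begin{lemma}\label{lem:sensitive}
Let $e=(p,q)$ be a sensitive edge.
\begin{enumerate}[label=(\roman*)]
\item There are a gadget $C$ with one variable and switch values $x^p,x^q$ such that
$\partial_eC(x^p,\cdot)>0>\partial_eC(x^q,\cdot)$.
\item Every switch-free binary gadget $g$ satisfies $g(p,\cdot)-g(q,\cdot)\in\Psi$.
\end{enumerate}
Consequently, the edges of a move are either all sensitive or all insensitive.
\end{lemma}

\begin{proof}
Some generator of $\Psi$ separates $p$ and $q$. So $\partial_eG(x^p,\cdot)>\partial_eG(x^q,\cdot)$ for
suitable $G,x^p,x^q$, and adding a unary gadget gives (i). For (ii), put
$G'(x,w)=\max_{z\in\{p,q\}}(K\,C(x,z)+g(z,w))$. For large $K$, the function
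$G'(x^p,\cdot)-G'(x^q,\cdot)$ differs from $g(p,\cdot)-g(q,\cdot)$ by a constant. By (ii), $e\sim e'$
implies that $e'$ is sensitive. The last claim now follows from Lemma~\ref{lem:sim}.\qed
\end{proof}

We accordingly speak of sensitive and insensitive moves. The next lemma extracts from a gadget all
interactions in which a sensitive edge takes part. We write $\partial_e^v$ for $\partial_e$ applied in
the variable $v$.

\begin{lemma}\label{lem:split}
For every switch-free gadget $f$ there is a function $f^\flat$ of the same variables, constant on
$\approx$-classes, such that $\partial_e^v(f-f^\flat)$ is a constant function for every variable $v$
and sensitive edge $e$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the space of all $u\in\Q^A$ with $\partial_eu=0$ for every sensitive edge $e$. Since the
edges connect $A$, the space $\Phi\cap\Psi$ consists of the constants. So there is a linear map
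$P:\Q^A\to\Psi$ that fixes $\Psi$ pointwise and sends $\Phi$ to constants. Let $P_v$ apply $P$ in the
variable $v$. These operators commute. The function $f^\flat=(\prod_vP_v)f$ lies in $\Psi$ as a function
of each single variable, and is therefore constant on $\approx$-classes.

Fix $v$ and a sensitive edge $e$, and let $w,w'$ be assignments of the other variables. Suppose they
differ in one coordinate, along an edge. By Lemma~\ref{lem:sensitive}(ii), $f(\cdot,w)-f(\cdot,w')$
lies in $\Psi$ if this edge is sensitive, and in $\Phi$ if it is not. By connectivity, the difference
lies in $\Psi+\Phi$ for all $w,w'$. On this space $\partial_eP=\partial_e$. Hence
$\partial_e^vP_vf=\partial_e^vf+\kappa$ for a constant $\kappa$. By Lemma~\ref{lem:sensitive}(ii) again,
the right-hand side lies in $\Psi$ as a function of each remaining variable, so the remaining operators
fix it. Thus $\partial_e^vf^\flat=\partial_e^vf+\kappa$.\qed
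\end{proof}

\begin{proposition}\label{prop:decidable}
It is decidable whether a given code is entangled.
\end{proposition}

\begin{proof}
A formula built from the members of $\Sigma_0$ is satisfiable iff it has a KD45 model in which the
finitely many detachment implications for the norms of $\Sigma_0$ hold everywhere, since all other
explicit norms can be made false. This is decidable, because KD45 with common belief is~\cite{HM}. A
state $b$, read as a conjunction of literals, lies in the range of $\theta$ iff $\neg B_a\neg b$ is
satisfiable together with the $\Sigma_0^a$-part of $\theta$. So $\Gamma_\K$ is computable. Its core is
computable by linear programming, since there are finitely many switch-free terms in one variable, up
to scaling.

The properties of being an edge, frustrated, and sensitive ask for gadgets with, respectively,
\begin{align*}
&u(p)=u(q)>u(b)\quad\text{for all }b\notin\{p,q\},\\
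&g(p,q)+g(q,p)>g(p,p)+g(q,q),\\
&G(x,p)+G(x',q)>G(x,q)+G(x',p).
\end{align*}
In the last case, merging switches with the same pair of values in $x,x'$ leaves at most four. In each
case, choose optimal values of the hidden variables at the two arguments to the left of the strict
inequality, and merge hidden variables that receive the same pair of values. This preserves the gadget
at these two arguments and does not increase it elsewhere. So $|A|^2$ hidden variables suffice. For each
of the finitely many choices of switch values and optimal hidden values, the condition is a finite
system of strict and weak linear inequalities in the weights.\qed
\end{proof}

\section{When the Relaxation Ranks Decisions Correctly}

We show that, without entanglement, $\LP(H(x))-\max H(x)$ does not depend on $x$. We first express the
relaxation through ordinary maxima of larger sums, to which the preceding lemmas apply.

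\subsection{Covers}

Let $H=\sum_jf_j$ be a sum with variables $V$, and let $\Sym$ be the group of permutations of
$\{1,\dots,m\}$. A \emph{twist} $h$ of degree $m$ assigns a permutation $h_{j,v}\in\Sym$ to each $j$ and
$v\in V_j$. The \emph{cover} $H^h$ has the switches of $H$ and the variables $V\times\Sym$, and is
defined by
\[
H^h(x,y)=\sum_j\sum_{\sigma\in\Sym}f_j\bigl(x,(y_{v,h_{j,v}\sigma})_{v\in V_j}\bigr).
\]
For the twist $\id$ consisting of identity permutations, we get $m!$ copies of $H$ on disjoint
variables, so $\max H^{\id}(x)=m!\max H(x)$. Every cover is \emph{symmetric}: for each $\rho\in\Sym$, it
is invariant under the substitution $y_{v,\sigma}\mapsto y_{v,\sigma\rho}$. The next lemma is the
correspondence of~\cite{VK,RT}, in a form that has this symmetry.

\begin{lemma}\label{lem:cover}
Let $H$ be switch-free. Every twist $h$ of degree $m$ satisfies $\max H^h\le m!\,\LP(H)$. There is
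$m_0\ge1$ such that, whenever $m_0$ divides $m$, equality holds for some $h$.
\end{lemma}

\begin{proof}
Given $y$, choose $\sigma$ uniformly. The distributions of $(y_{v,h_{j,v}\sigma})_{v\in V_j}$ and of
$y_{v,\sigma}$ form a feasible solution of value $H^h(y)/m!$.

Conversely, let $m_0$ be a common denominator of a rational optimal solution, and let $m_0$ divide $m$.
Choose lists $t_v$ and $t_j$ of length $m$ with empirical distributions $\mu_v$ and $\mu_j$. By the
marginal conditions, there are permutations $h_{j,v}$ with $t_j(k)_v=t_v(h_{j,v}(k))$ for all $k$. Put
$y_{v,\sigma}=t_v(\sigma(1))$. The copy of $f_j$ indexed by $\sigma$ is evaluated at $t_j(\sigma(1))$,
so $H^h(y)=m!\,\LP(H)$.\qed
\end{proof}

\subsection{Invariance of the Gap}

In the next two lemmas, $\Gamma$ is a core that is not entangled. Let $L\subseteq\Q^A$ be the span of
the switch-free unary gadgets, and choose such gadgets $g_1,\dots,g_n$ spanning $L$. Note that
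$\Psi\subseteq L$. The \emph{census} of an assignment $y$ of $V\times\Sym$ is the vector
\[
\cen(y)=\Bigl(\sum_{\sigma\in\Sym}g_k(y_{v,\sigma})\Bigr)_{v\in V,\ 1\le k\le n}.
\]
For each positive rational vector $\eta$, the function $\eta\cdot\cen$ is a symmetric gadget, which we
use to break ties. A symmetric switch-free gadget is \emph{regular} if all its maximizers have the same
census. An assignment $y$ is \emph{uniform} if $y_{v,\sigma}\approx y_{v,\sigma'}$ for all
$v,\sigma,\sigma'$.

\begin{lemma}\label{lem:uniform}
The maximizers of a regular gadget are uniform and lie in one $\approx$-class.
\end{lemma}

\begin{proof}
Suppose two maximizers are inequivalent. By Lemma~\ref{lem:connected}, some move $\{y,z\}$ of maximizers
has a sensitive edge $e=(p,q)$ at a coordinate $(v,\sigma)$. List the edges of this move at the
coordinates in $\{v\}\times\Sym$, with multiplicity, as $e_1=e,e_2,\dots,e_k$. Since
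$\cen(y)=\cen(z)$,
\begin{equation}\label{eq:balance}
\partial_{e_1}u+\dots+\partial_{e_k}u=0\qquad\text{for all }u\in L.
\end{equation}
Taking $u=u_p$ shows that $k\ge2$. By Lemma~\ref{lem:sim}, $e\sim e_2\sim e$ and hence $e\sim e$. Let
$g$ witness this, and put $u=g(p,\cdot)-g(q,\cdot)\in L$. Then $\partial_eu>0$, so \eqref{eq:balance}
gives $\partial_{e_i}u<0$ for some $i\ge2$. This says that $e\sim\bar e_i$. Lemma~\ref{lem:sim} also
gives $\bar e_i\sim\bar e$, and therefore $e\sim\bar e$. Thus $e$ is sensitive and frustrated, a
contradiction.

So all maximizers are equivalent. By symmetry, $(y_{v,\sigma\rho})_{v,\sigma}$ is a maximizer whenever
$y$ is. Hence $y_{v,\sigma}\approx y_{v,\sigma\rho}$ for all $\rho$.\qed
\end{proof}

Next we show that the twist does not affect which class is optimal. We deform the trivial cover into
the twisted one and examine the points at which the maximizers change.

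\begin{lemma}\label{lem:twist}
Let $H$ be a switch-free sum, $h$ a twist, and $\eta$ a positive rational vector. If
$H^{\id}+\eta\cdot\cen$ and $H^h+\eta\cdot\cen$ are both regular, then their maximizers lie in the same
$\approx$-class.
\end{lemma}

\begin{proof}
Put $\tau=H^h-H^{\id}$ and $G_t=H^{\id}+t\tau+\eta\cdot\cen$. For rational $t\in[0,1]$ this is a
symmetric gadget. Write $\pi(y)=(\tau(y),\cen(y))$. A sufficiently small change of $\eta$ creates no new
maximizers of $G_0$ or $G_1$. We may therefore assume that, for every $t$,
\begin{enumerate}[label=(\alph*)]
\item if $G_t(y)=G_t(z)$ and $\tau(y)=\tau(z)$, then $\cen(y)=\cen(z)$;
\item if $G_t(y)=G_t(z)=G_t(w)$, then $\pi(y),\pi(z),\pi(w)$ are collinear.
\end{enumerate}
Indeed, a failure of (a) for given $y,z$ puts $\eta$ on a hyperplane. A failure of (b) for given
$y,z,w$ puts $(t,\eta)$ in an affine subspace of codimension two, and so again puts $\eta$ on a
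hyperplane. We avoid these finitely many hyperplanes.

Finitely many rational points divide $[0,1]$ into open intervals on each of which the set of maximizers
of $G_t$ is constant. On such an interval all maximizers have the same value of $\tau$. By (a) and
Lemma~\ref{lem:uniform}, they are uniform and lie in one class. They are also maximizers at both ends of
the interval. Since Lemma~\ref{lem:uniform} applies to $G_0$ and $G_1$, it suffices to show that
maximizers $y$ and $z$ from two adjacent intervals are equivalent. Let $X$ be the face of maximizers at
the common endpoint, so that $y,z\in X$.

Suppose $y\not\approx z$. Both are uniform, so for some $v\in V$ and $\psi\in\Psi$ the function
$\ell(w)=\sum_\sigma\psi(w_{v,\sigma})$ separates them. As $\ell$ is a linear function of the census,
(a) gives
\begin{equation}\label{eq:tau}
\tau(y)\ne\tau(z).
\end{equation}
By (b), $\pi(X)$ lies on the line through $\pi(y)$ and $\pi(z)$. Hence $\ell(w)$ determines $\tau(w)$
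for $w\in X$. Insensitive moves preserve $\ell$, so insensitive moves within $X$ preserve $\tau$.

Define $\tau^\flat$ like $\tau$, with each term $f_j$ replaced by the function $f_j^\flat$ of
Lemma~\ref{lem:split}. It is constant on $\approx$-classes and vanishes on uniform assignments. Thus
insensitive moves within $X$ preserve $\tau-\tau^\flat$.

Sensitive moves preserve $\tau-\tau^\flat$ as well. To see this, start from any assignment and change a
single variable $(v',\sigma)$ along a sensitive edge $e$. For each $j$ with $v'\in V_j$, the variable
occurs in exactly one copy of $f_j$ in $H^h$ and exactly one in $H^{\id}$. The contributions of these
copies cancel, because $\partial_e^{v'}(f_j-f_j^\flat)$ is constant. A sensitive move is a succession of
such changes.

By Lemma~\ref{lem:connected}, $\tau-\tau^\flat$ is constant on $X$. Since
$\tau^\flat(y)=\tau^\flat(z)=0$, this contradicts \eqref{eq:tau}.\qed
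\end{proof}

\begin{theorem}\label{thm:gap}
Let $H$ be a sum over a language that is not entangled. Then $\LP(H(x))-\max H(x)$ is the same for all
values $x$ of the switches.
\end{theorem}

\begin{proof}
Fix $x$ and $x'$. We first show, for every twist $h$, that
\begin{equation}\label{eq:covergap}
\max H^h(x)-\max H^{\id}(x)=\max H^h(x')-\max H^{\id}(x').
\end{equation}
Passing to the core changes none of these maxima, so assume that the language is a core. For
$k\in\{\id,h\}$ and $\lambda\in[0,1]$, put
\[
\delta^k=H^k(x')-H^k(x),\qquad G^k_\lambda=H^k(x)+\lambda\delta^k+\eta\cdot\cen.
\]
Choose $\eta$ outside finitely many hyperplanes, so that assignments with different censuses have
different values under $G_0^{\id}$ and under $G_0^h$. Two such assignments then tie for at most one
$\lambda$ in each family. So $G_\lambda^{\id}$ and $G_\lambda^h$ are regular for all but finitely many
rational $\lambda$.

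For such a $\lambda$, let $y$ and $z$ be maximizers of $G_\lambda^{\id}$ and $G_\lambda^h$. Apply
Lemma~\ref{lem:twist} to the sum $(1-\lambda)H(x)+\lambda H(x')$, giving both terms that come from $f_j$
the permutations $h_{j,v}$. Together with Lemma~\ref{lem:uniform}, it shows that $y$ and $z$ are uniform
and equivalent. Each difference $f_j(x',\cdot)-f_j(x,\cdot)$ lies in $\Psi$ as a function of each single
variable, and hence is constant on $\approx$-classes. It follows that $\delta^{\id}(y)=\delta^h(z)$.

Away from their breakpoints, the continuous piecewise linear functions
$\lambda\mapsto\max G^{\id}_\lambda$ and $\lambda\mapsto\max G^h_\lambda$ have exactly these numbers as
slopes. Their difference is therefore constant on $[0,1]$. Comparing $\lambda=0$ with $\lambda=1$ and
letting $\eta$ tend to zero gives \eqref{eq:covergap}.

Return to the original language, and choose $m$ so that the equality in Lemma~\ref{lem:cover} is
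attainable for both $H(x)$ and $H(x')$. Maximize both sides of \eqref{eq:covergap} over the twists of
degree $m$ and divide by $m!$.\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:gap} contains the result of~\cite{TZ,KTZ} that the relaxation is exact for a core
without frustrated edges. Fix $b\in A$ and add the function $x\,u_b(y)$, scaled to be integral, to the
language. This creates no new switch-free gadgets, so the language is not entangled. For a switch-free
sum $H$, consider $H+Kx\sum_vu_b(y_v)$. If $x=1$ and $K$ is large, the relaxation is optimized by the
constant assignment $b$, and the gap is zero. Hence it is also zero for $x=0$.
\end{remark}

\section{Reduction to MaxSAT and Its Limits}

We return to DNCOPs. For codes that are not entangled, Theorem~\ref{thm:gap} shows that locality can be
achieved by a transformation, at the price of auxiliary decision atoms.

\subsection{Making a Problem Local}

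\begin{definition}
A \emph{localization} of a DNCOP $\Delta$ is a decision-sound local DNCOP $\Delta'$ with decision atoms
$\D'\supseteq\D$ such that $d'\mapsto d'\cap\D$ is a bijection between the decisions of $\Delta'$ and
those of $\Delta$, and $\viol(\Delta',d')-\viol(\Delta,d'\cap\D)$ does not depend on $d'$.
\end{definition}

\begin{proposition}\label{prop:local}
If $\K$ is not entangled, a localization of any DNCOP over $\K$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $W$ be the total weight of the norms of $\Delta$. For $d\subseteq\D$ put
\[
\nu(d)=W+\LP(H_\Delta(d))-\LP(H_\Delta(\emptyset)).
\]
By Theorem~\ref{thm:gap}, $\nu(d)=W+\max H_\Delta(d)-\max H_\Delta(\emptyset)$. This is an integer
between $0$ and $2W$, and on decisions it differs from $\viol(\Delta,d)$ by a constant. Since linear
programming takes polynomial time, we can construct in polynomial time a Boolean circuit with inputs
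$\D$ whose output gates $o_0,o_1,\dots$ give the binary digits of $\nu(d)$.

Add a decision atom for every gate, and add the equivalences defining the gates to $\chi$, as
in~\cite{Tseitin}. Every decision $d$ has exactly one extension $d'$. As norms take the prohibitions
$Fo_k$ with weights $2^k$. Let $\mathcal T$ consist of all $Fo_k$ and $B_aFo_k$, and let $\mathcal F$ be
empty. This DNCOP is local, models with one world show that it is decision-sound, and $d'$ has violation
count $\nu(d)$.\qed
\end{proof}

\begin{remark}
There is also a formulation without circuits. By linear programming duality,
\[
\LP(\Delta,d)=\min_\gamma\ \sum_j\ \max_{y\in A^{V_j}}
\Bigl(f_j(d,y)+\sum_{v\in V_j}\gamma_{j,v}(y_v)\Bigr),
\]
where the functions $\gamma_{j,v}:A\to\Q$ satisfy $\sum_{j:\,v\in V_j}\gamma_{j,v}=0$ for each $v$. The
agent thus assesses every application by its own worst case, after transferring penalties between
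applications that share a situation. Minimizing over $d$ and $\gamma$ together is a mixed-integer linear
program of polynomial size. For a code that is not entangled, its optimal choices of $d$ are exactly the
subjectively optimal decisions.
\end{remark}

\subsection{Hardness for Entangled Codes}

For a fixed code, the \emph{optimization problem} asks, given $\Delta$ and an integer $k$, whether some
decision $d$ has $\viol(\Delta,d)\le k$. The \emph{comparison problem} asks, given $\Delta$ and decisions
$d,d'$, whether $\viol(\Delta,d)<\viol(\Delta,d')$. By \eqref{eq:sum}, the first is in $\Stwo$. By binary
search, the second is in $\PNP$.

\begin{lemma}\label{lem:quadratic}
Fix a core with a sensitive frustrated edge. Given an integer quadratic polynomial $Q(\xi,\zeta)$ in
Boolean variables, one can compute in polynomial time a sum $H$ with integer weights, a constraint whose
solutions $x(\xi)$ encode the assignments $\xi$ bijectively, and integers $\lambda>0$ and $\kappa$, such
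that
\[
\max H(x(\xi))=\lambda\max_\zeta Q(\xi,\zeta)+\kappa\qquad\text{for all }\xi.
\]
\end{lemma}

\begin{proof}
Let $e=(p,q)$ be the edge, and identify $p$ with $1$ and $q$ with $0$. We have $e\sim\bar e\sim e$, and
hence also $e\sim e$. On $\{p,q\}^2$, witnesses for $e\sim\bar e$ and $e\sim e$ are quadratic polynomials
with negative and positive leading coefficient. Linear terms of either sign are supplied by $u_p$ and
$u_q$. So a non-negative combination of copies of these four gadgets equals $Q(z,\zeta)$ up to a
constant, when all variables take values in $\{p,q\}$.

Take $C,x^p,x^q$ from Lemma~\ref{lem:sensitive}. For each $\xi_i$ introduce two blocks of switches
$(x_i,x_i')$. Constrain them to be $(x^p,x^q)$, which encodes $\xi_i=1$, or $(x^q,x^p)$, which encodes
$\xi_i=0$. Add $K\,(C(x_i,z_i)+C(x_i',z_i'))$, where $z_i'$ is fresh. If $K$ exceeds a fixed multiple of
the sum of the absolute coefficients of $Q$, every maximizer over $\{p,q\}$ has $z=\xi$. The added terms
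then contribute $K\,(C(x^p,p)+C(x^q,q))$ for each $i$, independently of $\xi$.

Finally, confine $z,z',\zeta$ to $\{p,q\}$ by a large multiple of a gadget defining $e$. Replace every
gadget by its defining sum, with fresh hidden variables, and clear denominators. Only a fixed set of
gadgets is used, and all numbers have polynomially many bits.\qed
\end{proof}

\begin{proposition}\label{prop:hard}
For an entangled code, optimization is $\Stwo$-hard and comparison is $\PNP$-hard.
\end{proposition}

\begin{proof}
A sum over the core is the restriction of a sum over $\Gamma_\K$ with the same maxima. By
Section~\ref{sec:sums}, the output of Lemma~\ref{lem:quadratic} can therefore be turned into a DNCOP over
$\K$.

For a 3-CNF formula $\phi$, let $P_\phi$ be the sum over its clauses $l_1\lor l_2\lor l_3$ of
$(l_1+l_2+l_3-1-\alpha-\beta)^2$. Here literals are read as $0/1$-valued affine functions, and
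$\alpha,\beta$ are fresh Boolean variables for each clause. The minimum of $P_\phi$ over the fresh
variables is the number of falsified clauses. Below, all auxiliary variables are maximized together with
$\zeta$.

Deciding $\exists\xi\,\forall\zeta\,\neg\phi(\xi,\zeta)$ is $\Stwo$-complete~\cite{Stockmeyer,Wrathall}.
The sentence is true iff $\min_\xi\max_\zeta(-P_\phi)\le-1$. This proves the first claim.

It is $\PNP$-complete to decide whether the lexicographically greatest satisfying assignment of a formula
in $\zeta_1,\dots,\zeta_n$ has $\zeta_n=1$~\cite{Krentel}. We may assume satisfiability, by admitting the
all-zero assignment. Let $\phi$ be a 3-CNF encoding of the formula with auxiliary variables, and put
\[
Q=\sum_{i<n}2^{n-i}\zeta_i+\xi\zeta_n-2^nP_\phi
\]
with a single variable $\xi$. The maximum for $\xi=0$ is smaller than the maximum for $\xi=1$ exactly
when the answer is yes. This proves the second claim.\qed
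\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
It is decidable whether a code $\K$ is entangled. For DNCOPs over a fixed code $\K$
(Definition~\ref{def:over}), the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\K$ is not entangled, then all decisions $d,d'$ satisfy
\[
\viol(\Delta,d)-\viol(\Delta,d')=\LP(\Delta,d)-\LP(\Delta,d').
\]
Comparison is in $\mathrm P$. In polynomial time one can compute a localization of $\Delta$, and a
weighted partial MaxSAT instance whose optimal assignments, restricted to $\D$, are exactly the
subjectively optimal decisions.
\item If $\K$ is entangled, then comparison is $\PNP$-complete and optimization is $\Stwo$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Decidability is Proposition~\ref{prop:decidable}. Part (i) follows from \eqref{eq:sum},
Theorem~\ref{thm:gap}, Proposition~\ref{prop:local} and Theorem~\ref{thm:EC}. Part (ii) follows from
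Proposition~\ref{prop:hard} and the upper bounds noted before Lemma~\ref{lem:quadratic}.\qed
\end{proof}

\begin{corollary}
Assume $\PNP\ne\Stwo$. For every code $\K$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\K$ is not entangled.
\item In each DNCOP over $\K$, the gap $\LP(\Delta,d)-\viol(\Delta,d)$ does not depend on $d$.
\item Decisions can be compared in polynomial time.
\item Localizations can be computed in polynomial time.
\item A subjectively optimal decision can be found in polynomial time with an oracle for weighted
partial MaxSAT.
\end{enumerate}
\end{corollary}

\begin{proof}
We have (i)$\Rightarrow$(ii)$\Rightarrow$(iii) and (i)$\Rightarrow$(iv)$\Rightarrow$(v). Suppose $\K$ is
entangled. Then (iii) gives $\mathrm P=\mathrm{NP}$, contrary to the assumption. Under (v), an NP oracle
suffices to find an optimal decision and then to evaluate it, which gives $\Stwo=\PNP$.\qed
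\end{proof}

The last example shows that easy comparison and hard evaluation can occur together, and that the boundary
can depend on a single weight inside an article.

\begin{example}\label{ex:beliefs}
Let the external atoms be $c$, $\alpha=B_ic$ and $\beta=B_i\neg c$, for another driver $i$. Ignoring $c$,
a situation has three values: $+$ if $\alpha$ holds, $-$ if $\beta$ holds, and $0$ if neither does. The
pair of norms $\Ob(c|\phi),\Fb(c|\phi)$ costs one exactly when $\phi$ holds. So for $t\in\{1,2\}$ there is
a code with three articles of costs
\[
f=\alpha(1-\alpha')+(1-\beta),\qquad g=t\,r\beta+(1-\alpha),\qquad 1-r,
\]
where $\alpha'$ belongs to a second situation. Evaluating one decision is NP-hard for both values of $t$,
since $f$ alone encodes maximum directed cut.

Let $t=1$. For a situation, let $w_f$ be the total weight of the applications of $f$ in which it comes
first, and $w_g$ that of the applications of $g$ to it. If $a$ believes $\alpha$ or believes $\beta$, its
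value is fixed. Otherwise, replacing $-$ by $0$ never lowers the cost if $w_f\ge w_g$, and replacing $+$ by
$0$ never does if $w_g\ge w_f$. So only one of $\alpha,\beta$ need vary in each situation, and the choice
does not depend on the decision. The varying $\alpha$'s contribute the same maximum to all decisions, and
the varying $\beta$'s can be optimized one at a time. Hence comparison is in $\mathrm P$.

Let $t=2$, and list unary functions by their values at $(0,+,-)$. Then $f(\cdot,0)=(1,2,0)$,
$g(1,\cdot)=(1,0,3)$ and $f(\cdot,+)+g(0,\cdot)=(2,1,1)$, so the language on these three values is a core.
Since $3f(\cdot,0)+2g(1,\cdot)=(5,6,6)$, the pair $(+,-)$ is an edge. It is frustrated by $f$ and sensitive
by $g$. The reductions of Proposition~\ref{prop:hard} apply, using situations that are either entirely open
or fixed. Hence optimization is $\Stwo$-complete.
\end{example}

\section{Conclusions and Future Work}

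We determined how far the MaxSAT approach to norm-guided decision making extends for finite codes applied
to independent situations. Unless the polynomial hierarchy collapses, a polynomial-time reduction exists
exactly for the codes that are not entangled. This property can be checked once, when a code is designed.
If it holds, the agent may replace the worst case by a linear relaxation without changing the ranking of
its decisions. The proof does not otherwise depend on the logic, and applies to min-max problems over
arbitrary finite-valued languages with constants and constrained Boolean switches.

The classification has limits. Constitutive norms or belief bases that link different situations would
impose hard constraints on the worst case, whereas our gadget arguments use that all costs are finite. The
hardness proof uses weights in binary and a simple decision constraint, and we have not classified the
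problem with these features removed. Our decision procedure for entanglement is not efficient, and the
complexity of that question remains open. Finally, when several agents decide at once, it would be useful to
know whether a similar invariance allows the relaxation to preserve their equilibria.

\begin{thebibliography}{99}

\bibitem{BBCRSV}
Bauland, M., B\"ohler, E., Creignou, N., Reith, S., Schnoor, H., Vollmer, H.:
The complexity of problems for quantified constraints.
Theory Comput. Syst. \textbf{47}(2), 454--490 (2010)

\bibitem{EC}
Engesser, T., Ciabattoni, A.:
A simple doxastic deontic logic for norm-guided decision making.
arXiv:2610.00668 (2026)

\bibitem{GOW}
Gr\"une, C., Orlin, J.B., Wulf, L.:
Linear objective problems: A complexity framework for bilevel optimization.
arXiv:2611.11375 (2026)

\bibitem{GW}
Gr\"une, C., Wulf, L.:
Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization.
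arXiv:2311.10540 (2023)

\bibitem{HM}
Halpern, J.Y., Moses, Y.:
A guide to completeness and complexity for modal logics of knowledge and belief.
Artif. Intell. \textbf{54}(3), 319--379 (1992)

\bibitem{HHS}
Hammer, P.L., Hansen, P., Simeone, B.:
Roof duality, complementation and persistency in quadratic 0--1 optimization.
Math. Program. \textbf{28}, 121--155 (1984)

\bibitem{HKP}
Huber, A., Krokhin, A., Powell, R.:
Skew bisubmodularity and valued CSPs.
SIAM J. Comput. \textbf{43}(3), 1064--1084 (2014)

\bibitem{KTZ}
Kolmogorov, V., Thapper, J., \v{Z}ivn\'y, S.:
The power of linear programming for general-valued CSPs.
SIAM J. Comput. \textbf{44}(1), 1--36 (2015)

\bibitem{Krentel}
Krentel, M.W.:
The complexity of optimization problems.
J. Comput. Syst. Sci. \textbf{36}(3), 490--509 (1988)

\bibitem{LMY}
Lee, J.H.M., Mak, T.W.K., Yip, J.:
Weighted constraint satisfaction problems with min-max quantifiers.
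In: ICTAI. IEEE (2011)

\bibitem{RT}
Ruozzi, N., Tatikonda, S.:
Message-passing algorithms: Reparameterizations and splittings.
IEEE Trans. Inf. Theory \textbf{59}(9) (2013). arXiv:1002.3239

\bibitem{Stockmeyer}
Stockmeyer, L.J.:
The polynomial-time hierarchy.
Theor. Comput. Sci. \textbf{3}(1), 1--22 (1976)

\bibitem{TZ}
Thapper, J., \v{Z}ivn\'y, S.:
The complexity of finite-valued CSPs.
J. ACM \textbf{63}(4), Article 37 (2016)

\bibitem{Tseitin}
Tseitin, G.S.:
On the complexity of derivation in propositional calculus.
Zap. Nauchn. Sem. LOMI \textbf{8}, 234--259 (1968)

\bibitem{VK}
Vontobel, P.O., Koetter, R.:
Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes.
arXiv:cs/0512078 (2005)

\bibitem{Wrathall}
Wrathall, C.:
Complete sets and the polynomial-time hierarchy.
Theor. Comput. Sci. \textbf{3}(1), 23--33 (1976)

\bibitem{ZM}
Zhuk, D., Martin, B.:
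QCSP monsters and the demise of the Chen conjecture.
J. ACM \textbf{69}(5) (2022). arXiv:1907.00239

\end{thebibliography}

\end{document}
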